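# Formal Determination of Optimal Orientations for Contextual Recursive Cascade Correlation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Contextual Recursive Cascade Correlation network (CRCC) can process an undirected graph only after the graph has been oriented, and its context windows depend on the orientation. We determine what the best orientation achieves. The least number of hidden units that gives every vertex the whole graph as context is one more than the block radius, hence two for every 2-connected graph. Few units may, however, force long directed paths, and so many sequential steps per unit. For 2-connected graphs of bounded degree with $n$ vertices and radius $r$, we prove that the optimal worst-case number of steps with $k+1$ units is $r^2(n/r^2)^{1/k}$, up to polylogarithmic factors, whenever $12\log n\le r\le\sqrt n$ and $1\le k\le r/100$.

## 1 Introduction

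Recursive neural networks compute the state of a vertex from the states of its children, so a vertex learns only about its descendants [13]. Several models remove this restriction. Some traverse the input in both directions [7, 14], and others widen the context by one edge per layer [8]. In Contextual Recursive Cascade Correlation (CRCC) [10], every unit traverses the input in the same direction, but it may read the frozen units at the parents of a vertex. Micheli, Sona and Sperduti [9] determined the resulting context windows. They deduced that $r+1$ units give every vertex a complete context if all vertices are within distance $r$ of the supersource. Approximation properties of the model were established in [4].

These results take the directions of the edges as given. For molecules, meshes and other undirected data, the directions are chosen by the user. The choice affects both the number of units needed for a complete context and the height of the oriented graph, which is the number of sequential steps in each evaluation of a unit.

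This paper asks how small these two quantities can be made, and whether they can be small together. The least number of units follows quickly from the bipolar orientations of Lempel, Even and Cederbaum [5]. Our main result is the trade-off. With $k+1$ units, height about $r^2(n/r^2)^{1/k}$ is always attainable on 2-connected graphs of bounded degree, and is sometimes necessary. Thus the worst-case height is about $n$ with two units and about $r\sqrt n$ with three. It reaches $r^2$ with logarithmically many units, and stays there until the number of units is proportional to $r$.

The closest results we know come from graph theory. Chvátal and Thomassen [1] proved that a bridgeless graph of radius $r$ has a strong orientation of radius at most $r^2+r$. Their orientations contain cycles, and their bound concerns shortest paths. Papamanthou and Tollis [12] gave heuristics for controlling the longest path of a bipolar orientation, a problem related to the case $k=1$. We know of no earlier trade-off in $k$. From [1] we borrow the idea of growing an orientation in stages by adding paths, and from Linial [6] a colouring device.

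## 2 Undirected Structured Domains

Input graphs $G$ are finite, simple and connected, with at least two vertices. Logarithms are to base 2. By an *orientation* $\mathcal D$ of $G$ we always mean an acyclic orientation with a *supersource* $s$, a vertex from which all others can be reached. Numbering the entering edges and the leaving edges of each vertex makes $\mathcal D$ a directed positional acyclic graph (DPAG). The *height* $H(\mathcal D)$ is the largest number of vertices on a directed path.

A *block* of $G$ is a maximal 2-connected subgraph or a bridge. All simple paths between two vertices $s$ and $v$ use edges from the same blocks; let $\beta(s,v)$ be the number of these blocks. The *block radius* of $G$ is
$$\rho(G)=\min_s\max_v\beta(s,v).$$

We use the following classical theorem [5]; a linear-time algorithm is given in [3].

**Bipolar Ordering Theorem.** *If $st$ is an edge of a 2-connected graph, the vertices can be ordered with $s$ first and $t$ last, so that every other vertex has both an earlier and a later neighbour.*

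## 3 Contextual Recursive Models

Let $\boldsymbol l(v)$ be the label of $v$ and $x_j(v)$ the state of unit $j$ at $v$. The operators $\boldsymbol q^{-1}$ and $\boldsymbol q^{+1}$ list, by position, the states at the children and at the parents. A null state $x_0$ fills the empty positions. The CRCC equations are
$$x_j(v)=\tau_j\big(\boldsymbol l(v),\ \boldsymbol q^{-1}[x_1(v),\dots,x_j(v)],\ \boldsymbol q^{+1}[x_1(v),\dots,x_{j-1}(v)]\big), \tag{1}$$
where the last argument is absent for $j=1$. Once the earlier units are frozen, the longest chain of dependent evaluations of $\tau_j$ has $H(\mathcal D)$ terms.

The *context window* $\mathcal C(x_j(v))$ consists of the state variables on which $x_j(v)$ depends through (1). For a vertex set $V$, write $\mathrm{in\_set}(V)$ for its parents, $\mathrm{out\_set}(V)$ for its children, and $\downarrow\! V$ for $V$ together with its descendants. Theorem 1 of [9] states that, for $k\ge1$,
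$$\mathcal C(x_{k+1}(v))=\bigcup_{p=1}^{k}x_{k+1-p}.(\downarrow\!\mathrm{in\_set})^{p}(\downarrow\! v)\ \cup\ x_{k+1}.\downarrow\!\mathrm{out\_set}(v), \tag{2}$$
where $x_j.V=\{x_j(u)\mid u\in V\}$.

**Definition 1 (Context Depth).** *The cost $c(v)$ of a vertex is the least number of backward steps in a walk from $v$ to $s$, a step being backward if it traverses an edge against its direction. The context depth of $\mathcal D$ is $\kappa(\mathcal D)=\max_v c(v)$.*

Only $s$ has cost $0$, and the cost never decreases along a directed path.

## 4 Formal Determination of the Number of Units

We first show that $\kappa(\mathcal D)+1$ is exactly the number of units needed on a given orientation.

**Lemma 1.** *For $k\ge1$, the window $\mathcal C(x_{k+1}(v))$ involves every vertex of $\mathcal D$ if and only if $c(v)\le k$.*

*Proof.* The set $(\downarrow\!\mathrm{in\_set})^p(\downarrow\! v)$ consists of the ends of the walks from $v$ with exactly $p$ backward steps. So if (2) involves $s$, then $c(v)\le k$.

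Conversely, let $c(v)\le k$. Take $p=c(v)$, or $p=1$ if $v=s$. Then this set contains $s$. Being closed under $\downarrow$, it contains every vertex. □

**Theorem 1.** *The minimum of $\kappa(\mathcal D)$ over the orientations of $G$ is $\rho(G)$. In particular, every 2-connected graph has an orientation on which two units give every vertex a complete context.*

*Proof.* Fix $s$. For a block $B$, let $s_B$ be its vertex nearest to $s$. Every path from $s$ to a vertex of $B$ contains $s_B$. Hence, in an orientation with supersource $s$, acyclicity forces all edges of $B$ at $s_B$ to leave $s_B$. For each of the $\beta(s,v)$ blocks $B$ between $v$ and $s$, a walk from $v$ to $s$ must enter $s_B$ along an edge of $B$. Therefore $c(v)\ge\beta(s,v)$.

For the converse, orient each bridge away from $s$. Orient every other block $B$ by a bipolar ordering that starts at $s_B$ and ends at a neighbour of $s_B$. Cycles lie within blocks, so the result is acyclic, and its only source is $s$. From any vertex of $B$ we can move forward to the last vertex of $B$ and then take one backward step to $s_B$. Hence $c(v)\le\beta(s,v)$. Minimizing over $s$ gives the statement. □

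Small context depth also allows few units to identify the input. Following [4], call the positions *compatible* if each edge has the same position at both of its ends. If $G$ has maximum degree $\Delta$, every orientation admits compatible positions in $\{1,\dots,\Delta\}$. Indeed, a bipartite graph of maximum degree at most $\Delta$ has a proper edge colouring with $\Delta$ colours (König's theorem, see [2]), and we may apply this after splitting each vertex into a tail and a head. Compatible positions were used in [4] to obtain unique codes. The next statement bounds the number of units in terms of $\kappa$.

**Proposition 1.** *Let the labels come from a countable set. Suppose that, on the arguments that occur, each $\tau_j$ is injective and avoids $x_0$. Among DPAGs with compatible positions and context depth at most $k$, the state $x_{k+1}(s)$ determines $\mathcal D$, and $x_{2k+1}(v)$ determines $(\mathcal D,v)$, up to isomorphism.*

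*Proof.* Describe a walk by the word of its positions and directions. By compatibility, each word acts on the vertices as an injective partial map. For a word with $p<j$ backward steps, (1) and the injectivity of the transition functions show that $x_j(v)$ determines whether the walk from $v$ exists. It also determines the state $x_{j-p}$ at its end. That state gives the label of the end vertex and the length of the longest directed path starting there. This length is maximal exactly at $s$.

Every vertex is the end of a forward word from $s$. Two such words $w,w'$ have the same end if and only if, for some word $z$ with at most $k$ backward steps, both $wz$ and $w'z$ end at $s$. So $x_{k+1}(s)$ determines $\mathcal D$.

Finally, $x_{2k+1}(v)$ determines a word $z$ with at most $k$ backward steps leading from $v$ to $s$, and hence also $x_{k+1}(s)$. The vertex $v$ is the only one that $z$ takes to $s$. □

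## 5 Formal Determination of the Height

Let $G$ have maximum degree $\Delta$, and let all vertices be within distance $r$ of $s$. Order the vertices by distance from $s$, breaking ties by a proper colouring with $\Delta+1$ colours. This gives an orientation with $\kappa\le r$ and $H\le1+(\Delta+1)r$. Theorem 1 can give much smaller context depth, but it does not control the height. We now determine what lies between these two constructions, beginning with the upper bound.

**Definition 2 (Anchored Graph).** *A graph $F$ with a set of distinguished vertices, called terminals, is anchored if every component of $F$, and of $F-w$ for each vertex $w$, contains a terminal. An order of its vertices is good if every non-terminal has both an earlier and a later neighbour. The height of an order is the largest number of vertices on an increasing path.*

An anchored graph $F$ remains anchored when we add a simple path each of whose ends is a terminal or already lies in $F$. Indeed, after one vertex is deleted, every remaining vertex of the path is still joined to a remaining end.

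**Lemma 2.** *Let an anchored graph be partitioned into linearly ordered connected pieces. Suppose that each piece either contains a terminal or is adjacent to both an earlier and a later piece. Then the pieces can be ordered internally so that their concatenation is a good order.*

*Proof.* Add two adjacent vertices $y^-,y^+$ to a piece $Y$. Join both to the terminals of $Y$. Also join $y^-$ to the vertices with a neighbour in an earlier piece, and $y^+$ to those with a neighbour in a later piece.

Both new vertices have a neighbour in $Y$, so deleting either leaves a connected graph. For $w\in Y$, every component of $Y-w$ contains a terminal or has a neighbour outside $Y$, since the graph is anchored. It is therefore joined to $y^-$ or $y^+$. So the augmented piece is 2-connected. A bipolar ordering from $y^-$ to $y^+$ gives the required order of $Y$. □

The next lemma is the main step. Its bound does not depend on the number of edges between different clusters.

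**Lemma 3.** *Let $F$ be anchored, with at most $n$ vertices and degree at most $\Delta$, where $n,\Delta\ge2$. Suppose that $F$ has a spanning forest whose trees, called clusters, are rooted at terminals and have at most $r$ vertices on any path from the root. Let $\mu(B)$ be the number of non-forest edges with both ends in the cluster $B$. If*
$$\min\{|B|,\ 2r(r+3\mu(B))\}\le W \tag{3}$$
*for every $B$, then $F$ has a good order of height $O(\Delta W\log^3 n)$.*

*Proof.* We may assume $W\le n$. In this proof, parents, children and depths refer to the forest. We cut the clusters into pieces, give each piece a colour and a time, and apply Lemma 2.

*Pieces.* Let $N(v)$ be the set of clusters, other than that of $v$, which are adjacent to the subtree rooted at $v$. Put $K=\lceil\log n\rceil+1$, and give the clusters independent uniform signs. With probability at least $1-n2^{-K}\ge1/2$, every set $N(v)$ of size at least $K$ contains a cluster whose sign is opposite to that of the cluster of $v$. Fix such signs.

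Let $X$ consist of the roots and of all $v$ for which $N(v)$ contains a cluster of opposite sign. Then $X$ is closed under taking parents. For $u\in X$, let the piece $Y_u$ consist of $u$ and the subtrees rooted at its children outside $X$. The pieces are connected and partition the vertices. Each child $v\notin X$ has $|N(v)|\le K-1$, so $Y_u$ is adjacent to fewer than $\Delta K$ other clusters.

*Colours.* We use the device of [6]. Put $Q=\lceil e\Delta K\ln(2n)\rceil$. Each cluster selects each of $Q$ colours independently with probability $1/(\Delta K)$. A colour is *private* for a piece if it is selected by the cluster of the piece and by no other cluster adjacent to the piece. A given colour is private for a given piece with probability at least $1/(e\Delta K)$. So with probability at least $1/2$ every piece has a private colour. Fix such a selection and give each piece one of its private colours. Adjacent pieces in different clusters now have different colours.

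*Times.* Let $\mu_u$ be the number of non-forest edges inside $Y_u$, and put
$$\lambda_u=\min\{|Y_u|,\ 2r(\mu_u+1)\}.$$
A simple path in $Y_u$ consists of at most $\mu_u+1$ forest paths, so it has at most $\lambda_u$ vertices. Let $w_u$ be the power of two with $\lambda_u\le w_u<2\lambda_u$.

Fix a cluster $B$. Call $u\in X\cap B$ *special* if $Y_u$ contains an end of one of the edges counted by $\mu(B)$. Process $X\cap B$ in order of nondecreasing depth. At the root $u$ put $t(u)=w_u$. For any other $u$, let $t(u)$ be the least multiple of $w_u$ that exceeds

- the value of $t$ at the parent of $u$, and
- if $u$ is special, the values of $t$ at all previously processed special vertices of $B$.

Then $t(u)\le w_u+t(u')$, where $u'$ has the largest value among the vertices just listed. The sequence $u,u',u'',\dots$ has distinct terms and ends at the root. Its depths never increase, and they decrease after each non-special term. It therefore has at most $r+2\mu(B)$ terms. The corresponding pieces are disjoint, so the sum of their $\lambda$-values is at most $|B|$ and at most $2r(r+3\mu(B))$. By (3), $0<t(u)<2W$.

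Let $A$ be the power of two with $4W\le A<8W$. Define the *time* of $Y_u$ to be $t(u)$ in a negative cluster and $A-t(u)$ in a positive one. It is a multiple of $w_u$ strictly between $0$ and $A$. All times in negative clusters precede all times in positive clusters.

Adjacent pieces $Y_u,Y_v$ of the same cluster have different times. If a forest edge joins them, one of $u,v$ is the parent of the other. Otherwise both are special.

*The order.* Order the pieces by time, then by colour, and break the remaining ties arbitrarily. A piece containing a root contains a terminal. Let $u\in X$ be a non-root in a negative cluster. The piece of its parent has a smaller time. Since $N(u)$ contains a positive cluster, either $u$ has a child in $X$, or $u$ is adjacent to a vertex of a positive cluster. In both cases $Y_u$ is adjacent to a piece with a larger time. Positive clusters are symmetric. Hence Lemma 2 gives a good order.

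An increasing path meets each piece in a single subpath. Adjacent pieces differ in time or in colour, so the path meets at most $Q$ pieces of any given time $\theta$. In each such piece $Y_u$ it has at most $w_u$ vertices, and $w_u$ is at most the largest power of two dividing $\theta$. These powers sum to $(A/2)\log A$ over $0<\theta<A$. The height is therefore at most
$$Q\,(A/2)\log A=O(\Delta W\log^3n).\qquad\square$$

Now let $G$ be 2-connected with degree at most $\Delta$. Let $T$ be a breadth-first tree of depth at most $r$ rooted at $s$, and write $T_v$ for the subtree at $v$. Let $U\ni s$ be a vertex set closed under taking parents in $T$. The *branches* of $U$ are the components of $T-U$. In a subgraph of $G-U$, the terminals are the vertices that have a neighbour in $U$. They include any branch roots in the subgraph.

**Lemma 4.** *Suppose that each branch of $U$ has at most $N$ vertices, and let $M\ge1$. Then $G-U$ has an anchored subgraph $F$ such that:*

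1. *$F$ contains every $v\notin U$ with $|T_v|>N/M$;*
2. *with each vertex, $F$ contains its path in $T$ to the root of its branch;*
3. *for each branch, at most $\Delta Mr$ edges of $F$ outside $T$ have both ends in that branch.*

*Proof.* Call the vertices in item 1 *heavy*. A branch has at most $M$ heavy vertices at each depth, hence at most $Mr$ in all. Start with the roots of the branches as isolated vertices, and process the other heavy vertices $v$ in order of depth. The parent $u$ of $v$ is heavy, so it is already in $F$.

Since $G-u$ is connected and $s\notin T_u$, there is a path in $G-u$ from $v$ to a vertex $z\notin T_u$, with all its other vertices in $T_u$. The subtrees at the children of $u$ are connected. We may therefore choose the path to visit each of them at most once, and to follow edges of $T$ inside each. It then has at most $\Delta$ edges outside $T$, each with an end in $T_u$.

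If $z\in U$, remove $z$ from the path. Otherwise continue from $z$ along $T$ to the root of its branch; this continuation avoids $T_u$. In both cases the path ends at a terminal. Prefix the edge $uv$ and add the resulting simple path to $F$, which remains anchored.

Finally, add the paths required by item 2. Each joins a vertex of $F$ to a terminal, so $F$ is still anchored. An edge outside $T$ with both ends in one branch can only have been added for a heavy vertex of that branch. This proves item 3. □

**Theorem 2.** *Let $G$ be 2-connected, with at most $n$ vertices and degree at most $\Delta$. Suppose that all vertices are within distance $r\le\sqrt n$ of $s$. For every integer $k\ge1$, there is an orientation $\mathcal D$ with supersource $s$ such that*
$$\kappa(\mathcal D)\le k,\qquad H(\mathcal D)=O\!\left(\Delta^3\log^4 n\cdot r^2\,(n/r^2)^{1/k}\right).$$
*The implied constant is absolute.*

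*Proof.* Put $M=(n/r^2)^{1/k}$. For $k\ge\lceil\log n\rceil$ we have $1\le M\le2$, so it suffices to treat $k\le\lceil\log n\rceil$.

Let $U_0=\{s\}$. For $i=1,\dots,k-1$, apply Lemma 4 to $U_{i-1}$ with $N=n/M^{i-1}$. Call the resulting subgraph $F_i$, and let $U_i$ consist of $U_{i-1}$ and the vertices of $F_i$. Then $U_i$ is closed under taking parents in $T$, and its branches have at most $n/M^i$ vertices.

Finally put $F_k=G-U_{k-1}$. This graph is anchored because $G$ is 2-connected. The branches of $U_{k-1}$ have at most $n/M^{k-1}=Mr^2$ vertices.

Lemma 3 applies to each nonempty $F_i$, with the forest inherited from $T$ and with $W=8\Delta Mr^2$. For $i<k$ this follows from $2r(r+3\Delta Mr)\le W$, and for $i=k$ from the size of the branches. So $F_i$ has a good order of height $O(\Delta^2Mr^2\log^3n)$.

We must also orient the edges of $G$ that join vertices of $F_i$ but do not belong to $F_i$. Let the *level* of a vertex be the largest number of vertices on an increasing path of $F_i$ ending there. Reorder the vertices by level, and then by a proper $(\Delta+1)$-colouring of $G$. Every edge of $F_i$ keeps its direction, so the order is still good. Its height, now counting all edges of $G$ between these vertices, is at most $\Delta+1$ times the previous height.

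Concatenate $s$ and the orders of $F_1,\dots,F_k$, and direct every edge from its earlier end to its later end. Every vertex except $s$ has an earlier neighbour, so $s$ is a supersource. The height is $O(k\Delta^3Mr^2\log^3n)$. From any vertex of $F_i$ we can move forward inside $F_i$ until we meet a terminal, and then take one backward step into $U_{i-1}$. By induction, the vertices of $F_i$ have cost at most $i$. □

Both random choices in Lemma 3 succeed with probability at least $1/2$ and can be checked directly. The orientation can therefore be found in expected polynomial time.

We turn to the lower bound. It starts from the familiar rigidity of bipolar orientations of outerplanar graphs, and applies it separately to each value of the cost.

Let $m\ge2$ and $L\ge1$. Take the complete binary tree with $L+1$ levels. Replace each node by a path of $m$ nodes, called a *segment*, and attach the child segments to the last node of this path. Call the resulting rooted tree $\mathcal T$.

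With each node $z$ of $\mathcal T$ associate two vertices $a_z,b_z$, its *ends*, and a sequence $R_z$ of $m$ further vertices, its *rail*. Define a word recursively by
$$\omega(z)=\begin{cases}a_z\;R_z\;\omega_z\;b_z&\text{if $z$ has even depth,}\\ a_z\;\omega_z\;R_z\;b_z&\text{if $z$ has odd depth,}\end{cases}$$
where $\omega_z$ is the concatenation of the words of the children of $z$. The graph $G_{m,L}$ is obtained by joining consecutive vertices in the word of the root and adding the *chord* $a_zb_z$ for every $z$.

The chords do not cross, and the chord of the root closes a Hamiltonian cycle. Hence $G_{m,L}$ is 2-connected and outerplanar, with maximum degree 3. It has
$$(m+2)\,m\,(2^{L+1}-1)\le4m^22^L$$
vertices. The ends of a node and of its children lie on a path with at most five edges, and every vertex of $R_z$ is within distance $m$ of an end of $z$. The radius is therefore at most $6m(L+1)$.

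Fix an orientation of $G_{m,L}$ with supersource $s$. The top nodes of the two segments on the second level have disjoint words. Choose one of them, $z_1$, whose word avoids $s$. From now on we consider only the subtree of $\mathcal T$ rooted at $z_1$, which has $L$ levels of segments.

Put $c(z)=\min\{c(a_z),c(b_z)\}\ge1$. The *interior* of $z$ is $\omega(z)$ without its ends. All neighbours of an interior vertex lie in $\omega(z)$. So every interior vertex is reachable from an end of $z$ and has cost at least $c(z)$. In particular, $c$ never decreases down the tree. A *crossing* of $z$ is a directed path within $\omega(z)$ from the tail of its chord to the head.

**Lemma 5.** *For every node $z$ under consideration:*

1. *each crossing of $z$ is monotone in the order of $\omega(z)$;*
2. *the vertices that lie on crossings of $z$ all lie on a single directed path;*
3. *if $y'$ is a proper descendant of $z$ with $c(y')=c(z)$, and $y$ is the parent of $y'$, then some crossing of $z$ contains $R_y$ and both ends of $y'$.*

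*Proof.* By symmetry, suppose that the chord of $z$ points from left to right.

For item 1, consider the first leftward step of a crossing. It leads strictly under a chord that the crossing has already used. Both ends of that chord have been visited, so the crossing cannot get out to reach $b_z$. This is a contradiction.

For item 2, let $u$ and $v$ lie on crossings, with $u$ to the left of $v$. The crossing through $u$ either contains $v$ or jumps over it along a chord. In the second case the left end $w$ of this chord is reachable from $u$. The crossing through $v$ is monotone, so it must enter under the chord through $w$. Thus $v$ is reachable from $u$ in both cases. Concatenating these directed paths gives a single directed path, by acyclicity.

For item 3, let $v$ be an end of $y'$ with $c(v)=c(z)$. The first backward step of an optimal walk from $v$ to $s$ arrives at a vertex of cost less than $c(z)$. That vertex lies outside $\omega(z)$, so the step does not start in the interior of $z$. Hence a directed path leads from $v$ through the interior to an end of $z$. Another leads from an end of $z$ through the interior to $v$. By acyclicity, they form a crossing.

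The vertices of $R_y$ and the ends of $y'$ lie strictly under exactly the same chords, namely those of $y$ and of its ancestors. Our monotone crossing contains $v$, so it uses none of these chords. It therefore skips none of these vertices. □

**Lemma 6.** *If $1\le k\le mL/4$, every orientation $\mathcal D$ of $G_{m,L}$ with $\kappa(\mathcal D)\le k$ satisfies $H(\mathcal D)\ge m^2\,2^{L/k}/16$.*

*Proof.* All nodes under consideration have cost in $\{1,\dots,k\}$.

*Case $k\le L$.* Let $\sigma(z)$ be the number of nodes of cost $c(z)$ in the subtree rooted at $z$. Those other than $z$ have at least $(\sigma(z)-1)/2$ distinct parents. By Lemma 5, the rails of these parents lie on one directed path, so $H\ge m(\sigma(z)-1)/2$.

A rail consists of vertices of degree two and contains no source. Its edges therefore change direction at most once, and $H\ge m/2$. Averaging the two bounds gives
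$$H\ge m\,\sigma(z)/4. \tag{4}$$

Put $t=\lfloor L/k\rfloor\ge1$. We claim that, for the top node $z$ of some segment, all $m(2^t-1)$ nodes in the first $t$ levels of segments starting at $z$ have cost $c(z)$. Suppose not. Starting at $z_1$, find a node of larger cost within $t$ levels. Descend from it to the top of a segment $t$ levels below the starting one, and repeat. Since $kt\le L$, we obtain $k$ successive increases of the cost, which is impossible.

For this $z$ we have $\sigma(z)\ge m(2^t-1)\ge m\,2^{L/k}/4$, and (4) gives the bound.

*Case $k>L$.* Take a path $z_1,\dots,z_p$ from $z_1$ down to a leaf, so that $p=mL$. Let $d_j$ be the largest number of vertices on a directed path ending at the tail of the chord of $z_j$. The whole interior of $z_j$ is reachable from this tail, so $d_{j+1}\ge d_j$.

Call an index $j<p$ *flat* if $c(z_{j+1})=c(z_j)$. For such $j$, Lemma 5 gives a monotone crossing of $z_j$ through $R_{z_j}$ and both ends of $z_{j+1}$. By acyclicity, the chords of $z_j$ and $z_{j+1}$ point the same way. Moreover, if $R_{z_j}$ is next to the tail of its chord, then $d_{j+1}\ge d_j+m$.

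The rails alternate sides along the path. So if $j$ and $j+1$ are both flat, one of their two rails is next to the tail of its chord, and $d_{j+2}\ge d_j+m$. There are at least $p/2-1$ disjoint pairs of consecutive indices, and at most $k-1$ indices are not flat. Hence
$$H\ge m(p/2-k)\ge m^2L/4\ge m^2\,2^{L/k}/8.\qquad\square$$

**Theorem 3.** *Let $n\ge2$ and $12\log n\le r\le\sqrt n$. There is a 2-connected outerplanar graph of maximum degree 3, with at most $n$ vertices and radius at most $r$, that has the following property. For every integer $1\le k\le r/100$, each orientation $\mathcal D$ with $\kappa(\mathcal D)\le k$ satisfies*
$$H(\mathcal D)\ \ge\ \frac{r^2\,(n/r^2)^{1/k}}{2304\,\log^2 n}.$$

*Proof.* Take $G_{m,L}$ with
$$L=\lfloor\log(n/r^2)\rfloor+1,\qquad m=\left\lfloor \frac{r}{6(L+1)}\right\rfloor.$$
Then $2\le L+1\le\log n$, so $m\ge2$ and $r/(12(L+1))\le m\le r/12$. Also $n/r^2<2^L\le2n/r^2$. The graph thus has at most $4m^22^L\le n$ vertices and radius at most $r$.

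Finally, $mL/4\ge r/96\ge k$, so Lemma 6 applies. Substituting $m\ge r/(12\log n)$ and $2^L>n/r^2$ gives the bound. □

## 6 Conclusion

We have studied how the orientation of an undirected input governs the context available to a CRCC network. A complete context requires exactly $\rho(G)+1$ units under the best orientation. For 2-connected graphs with any fixed degree bound $\Delta\ge3$, Theorems 2 and 3 show that the worst-case optimal height with $k+1$ units is
$$r^2\,(n/r^2)^{1/k}$$
up to polylogarithmic factors, for $12\log n\le r\le\sqrt n$ and $1\le k\le r/100$. This range of $k$ cannot in general be extended by more than a constant factor, since the breadth-first orientation has height $O(r)$ at $k=r$.

The bounds concern the dependencies in (1), so they apply to any neural realization of the model, and they make no claim about training. The exact logarithmic factors, the optimal dependence on $\Delta$, and the corresponding trade-off for graphs with cut vertices remain open.
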